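\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\PE}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Shared factors can make clustering variables easier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the VARCLUST model the variables of a cluster are noisy combinations of a few latent factors, and several clusters may use the same factor. Such sharing is usually treated as an obstacle. We show that, when there are many clusters, it can be a computational advantage. We assume Gaussian factors and noise, independent uniform loadings bounded away from zero, a known common signal strength, and a bounded number $d$ of factors per cluster. The pattern of sharing is arbitrary and unknown.

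To each factor we attach a critical strength, given by an explicit max--min formula. Below it, no low-degree polynomial can locate the factor, even if all the easier factors are revealed. Above it, and under a minimal condition on strength and cluster sizes, a polynomial time algorithm that alternates PCA and partition steps finds exactly which variables carry the factor. These statements hold up to logarithmic factors when there are at least as many observations as variables and the sharing is hierarchical or sparse.

In this regime a hierarchy of factors reduces the ratio between the squared strength needed in polynomial time and the one that suffices for exhaustive search from the number $K$ of clusters to $K^{1/(2^d-1)}$, up to logarithms, for equal clusters of at least $K$ variables. When the factors are drawn from a common pool, as in the simulations of the VARCLUST paper, one known cluster is enough to recover its whole connected component. This happens at the statistically optimal rate if $K$ is a power of the number of variables.
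\end{abstract}

\section{Introduction}\label{intro}

Large data matrices often contain many groups of variables, each driven by a few hidden factors. Principal Components Analysis (PCA) of the whole matrix ignores the groups. It misses a factor that acts on too small a share of the variables, because the corresponding eigenvalue does not leave the bulk of the noise spectrum \cite{BBP}. The same factor may be easy to see inside its own group. One therefore needs the groups to find the factors, and the factors to find the groups.

Sobczyk et al.\ \cite{varclust} address this circle with the VARCLUST algorithm. It alternates between PCA in each current cluster, with the rank chosen by the PESEL criterion \cite{pesel}, and a reassignment of the variables. They single out two strengths of the method: it copes with data dominated by noise, and it separates clusters that have factors in common. They also advise starting it from expert knowledge. Their theory concerns the rank of one cluster and the growth of the objective function. It does not say which clusters such an alternation can find, or whether another efficient method could find more.

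In the theory of subspace clustering, common factors enter through the affinity between subspaces, and the guarantees deteriorate as the affinity grows \cite{SEC,HB,WLSB,LWB}. Computational limits are understood for Gaussian mixtures with independent centers. Take $K$ clusters of $m$ points in dimension $n\ge Km$, with squared separation $\lambda$. Up to logarithms, exhaustive search succeeds for $\lambda^2\gtrsim n/m$, while efficient methods appear to need
\begin{equation}\label{old}
\lambda^2\gtrsim n\min\{1,K/m\}.
\end{equation}
Following a prediction in \cite{Lesieur}, Even, Giraud and Verzelen \cite{EGV1,EGV2} proved this barrier for low-degree polynomials.

In this paper we determine what replaces \eqref{old} when clusters share factors. Section \ref{sec:model} describes the model, which is the shared factor generator of \cite{varclust} with an arbitrary pattern of sharing and without rescaling. It also defines a number $\psi^*(f)$, the \emph{critical size} of a factor $f$. Section \ref{sec:method} presents a polynomial time algorithm that alternates PCA and partition steps. In Section \ref{sec:theory} we describe what it finds (Theorem \ref{thm:alg}) and what low-degree polynomials cannot find (Theorem \ref{thm:ld}). These two results hold for every pattern and every shape of the data matrix. Together they locate the threshold for the factor $f$ at
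\[
\lambda^2\approx n\min\{1,1/\psi^*(f)\}
\]
(Theorem \ref{thm:main}). This last statement needs $n\ge p$ and the minimal signal condition of Assumption \ref{as}. It is tight up to logarithms when the pattern is hierarchical or each factor serves polylogarithmically many clusters. For such patterns, once the alternation of PCA and partition has stalled, so have all low-degree methods.

Section \ref{sec:app} gives two applications. With the same number, sizes and dimensions of clusters, a hierarchy of shared factors replaces $K$ in \eqref{old} by $K^{1/(2^d-1)}$. In the random pool of \cite{varclust}, information percolates along shared factors: one known cluster yields its entire connected component at $\lambda^2\asymp n\ln p/m$, provided $n$, $m$ and $\lambda$ exceed a multiple of $\ln p$.

The idea that one solved subproblem opens the next has several precedents. It appears in threshold saturation for coupled codes \cite{KRU}, in staircase learning \cite{ABM,Troiani}, in the peeling of large communities \cite{ACX} and in recursive partitioning of networks \cite{Lyzinski}. The closest result that we know is in \cite{EGV2}: in biclustering, the column groups help to cluster the rows efficiently only when they can themselves be found efficiently. Our lower bound uses the cumulant inequality of Schramm and Wein \cite{SW} and the conditioning of \cite{EGV2}. Our membership step is a relative of the truncated power method \cite{YZ} and of Lloyd iterations \cite{Ndaoud}. Pairs of samples are used to isolate one atom in dictionary learning \cite{AGMM}.

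Three limitations should be stated at once. Our algorithm is a divisive variant of VARCLUST, and we prove nothing about the original procedure. The constants grow quickly with $d$. Finally, a bound for low-degree polynomials is standard evidence of hardness, but it is not a bound for all efficient algorithms \cite{BHJK}.

\section{Shared factor model}\label{sec:model}

\subsection{A pool of factors}

A \emph{design} consists of distinct non-empty sets $S_1,\dots,S_K$ with union $\{1,\dots,R\}$ and $|S_a|\le d$, and of positive weights $w_1,\dots,w_K$ with sum one. We say that the cluster $a$ \emph{carries} the factor $f$ if $f\in S_a$. The sets $S_a$ may overlap in any way, and may be nested. The $n\times p$ data matrix, with $p\ge 3$, is
\begin{equation}\label{model}
X=M+E,\qquad M=\sqrt\lambda\,F_{n\times R}\,C_{R\times p},
\end{equation}
where $F$, $C$ and $E$ are independent and
\begin{itemize}
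\item the entries of $F$ are i.i.d.\ $N(0,1/n)$, and those of $E$ are i.i.d.\ $N(0,1)$;
\item the labels $z_1,\dots,z_p$ of the variables are i.i.d.\ with law $w$;
\item given the labels, $C_{fj}=0$ for $f\notin S_{z_j}$, and the other loadings are independent and uniform on $[-1,-0.1]\cup[0.1,1]$.
\end{itemize}
This is the law of the loadings in Algorithm 1 of \cite{varclust}. Their mean absolute value is $\mu=0.55$. The signal to noise ratio of a variable is of order $\lambda/n$.

We write $X_j$ for a column and $X_J$ for a set of columns, and likewise for other matrices. Let $c_f\in\mathbb R^p$ be the $f$-th row of $C$, and let
\[
s_f=\sgn(c_f)\in\{-1,0,1\}^p .
\]
To \emph{find} the factor $f$ means to compute $\pm s_f$ exactly. Two variables are in the same cluster if and only if they lie in the supports of the same vectors $s_f$, and the number of these vectors is the dimension of the cluster. Thus finding all the factors gives the number of clusters, the partition, the dimensions and the pattern of sharing.

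\subsection{Cells and critical sizes}

We allow a \emph{hot start}. This is a partition of the clusters into blocks, and the block of every variable is known. Having no hot start means having a single block.

Let $\cH$ be a set of factors, to be thought of as those already found. Two clusters $a,b$ are in the same \emph{cell} of $\cH$ if they are in the same block and $S_a\cap\cH=S_b\cap\cH$. We identify a cell with the set of its variables. For a set $\cC$ of clusters we use the expected sizes
\[
N_a=pw_a,\qquad N(\cC)=\sum_{a\in\cC}N_a,\qquad N(\cC,f)=\sum_{a\in\cC:\,f\in S_a}N_a,\qquad N(f)=\sum_{a:\,f\in S_a}N_a .
\]
Throughout, $m$ is a known lower bound on all the $N_a$. The \emph{effective size} of $f$ given $\cH$ is
\begin{equation}\label{psi}
\psi(\cH,f)=\sum_{\text{cells }\cC\text{ of }\cH}\frac{N(\cC,f)^2}{N(\cC)} .
\end{equation}
By the Cauchy--Schwarz inequality it is non-decreasing in $\cH$. The \emph{critical size} of $f$ is the bottleneck of the best route to $f$:
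\begin{equation}\label{psistar}
\psi^*(f)=\max_{f_1,\dots,f_k=f}\ \min_{i\le k}\ \psi(\{f_1,\dots,f_{i-1}\},f_i),
\end{equation}
where the maximum is over all sequences of distinct factors ending in $f$.

A factor \emph{splits} a cell if some but not all clusters of the cell carry it. Let $\Delta\ge1$ be the smallest integer such that, for every $\cH$, no factor splits more than $\Delta$ cells of $\cH$. Clearly $\Delta$ is at most the largest number of clusters carrying one factor.

Call a design \emph{hierarchical} if the sets $V_f=\{a:f\in S_a\}$ are pairwise nested or disjoint. With no hot start, such a design has $\Delta=1$. Indeed, if $f$ splits a cell, then the factors of $\cH$ carried in this cell are exactly the $g\in\cH$ with $V_g\supset V_f$, and this determines the cell.

\section{The alternating method}\label{sec:method}

The method receives $X$, $\lambda$, $m$ and the hot start. It knows neither the design nor $K$, $R$ or $d$. Put
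\[
A=X^\top X-nI_p,\qquad \omega(N)=\sqrt{nN}+N .
\]

\subsection{Principal components in each cell}

Consider a current cell containing $N$ variables. Let $J$ and $I$ be the sets of its even and odd indices. Let $P$ be the projection on the eigenvectors of $A_{JJ}$ with eigenvalues larger than $25\,\omega(N)$. This threshold plays the role of PESEL. The \emph{candidates} of the cell are the vectors
\begin{equation}\label{cand}
\frac1{2\lambda}P(A_{Ji}-A_{Ji'}),\qquad i,i'\in I,
\end{equation}
extended by zero outside $J$. PCA gives only the span of the factors that it sees, and the differences serve to separate them. If the loadings of $i$ and $i'$ nearly agree except for the sign of one factor, all other factors nearly cancel in \eqref{cand}.

\subsection{Membership of a variable in the support of a factor}

Call $s\in\{-1,0,1\}^p$ a \emph{pattern}, and let $|s|$ be the size of its support. For a non-zero pattern $s$ and for $v\in\mathbb R^p$ define
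\[
b(s)=\frac{As}{\lambda\mu|s|},\qquad T(v)_j=\sgn(v_j)\,\mathbf 1\{|v_j|>0.05\}.
\]
The number $b_j(s)$ estimates the loading of the variable $j$ on the factor represented by $Xs$. A pattern is \emph{certified} if
\begin{equation}\label{cert}
|s|\ge m/2,\qquad s_jb_j(s)\ge0.09\ \text{ when } s_j\ne0,\qquad |b_j(s)|\le0.01\ \text{ when } s_j=0 .
\end{equation}
To \emph{process} a candidate $v$, set $s=T(v)$, apply $s\leftarrow T(b(s))$ exactly $p+1$ times, and keep the result if it is certified. The candidate is dropped if $s$ becomes zero.

\subsection{The algorithm}

\paragraph{First round.} The cells are the blocks of the hot start. Process all their candidates, and also the vectors $(A_i-A_{i'})/(2\lambda)$ for all pairs of columns of $A$. Refine the cells by the supports of the patterns that were kept.

\paragraph{Next rounds.} Process the candidates of all current cells and refine the cells in the same way. Stop after the first round that leaves them unchanged. Return the cells and the patterns that were kept.

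\medskip
There are at most $p$ rounds, so the cost is $O(np^2+p^6)$ operations whatever $d$ and $K$ are.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{What the algorithm finds}

Below, $L\ge1$ and $B_0\ge4L^2$ are sufficiently large constants that depend only on $d$.

\begin{assumption}\label{as}
The data follow \eqref{model}, $\min\{n,m,\lambda\}\ge B_0\ln p$, and $\lambda^2m\ge B_0\,n\ln p$.
\end{assumption}

A factor $f$ is \emph{visible} in a set $\cC$ of clusters if
\begin{equation}\label{visible}
\lambda N(\cC,f)\ge L\,\omega(N(\cC)).
\end{equation}
Under Assumption \ref{as}, a factor carried by all clusters of $\cC$ is visible in $\cC$.

\begin{theorem}[Exact recovery of visible factors]\label{thm:alg}
Under Assumption \ref{as}, for every design and hot start, the following holds with probability at least $1-1/p$.
\begin{enumerate}
\item[(i)] The certified patterns are exactly the $2R$ vectors $\pm s_f$. In particular, exhaustive search recovers the whole model, and the algorithm never cuts a cluster.
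\item[(ii)] In each round the algorithm finds every factor that is visible in a current cell. In particular, it has found every factor that is visible in a returned cell.
\item[(iii)] If $\lambda^2\ge B_0\,n\ln p$, it finds all the factors.
\end{enumerate}
\end{theorem}

\noindent{\it Scheme of the Proof.} The same data are used in up to $K$ rounds, so we prove bounds that hold for all patterns and all unions of clusters at once. On this event each $s_f$ attracts the nearby patterns, and errors do not accumulate. A mixture of factors cannot be certified, because the continuity of the loadings would put some $|b_j(s)|$ between $0.01$ and $0.09$. Finally, for a visible factor one of the candidates \eqref{cand} is in its basin of attraction. The details are in Sections \ref{app:conc}--\ref{app:pca}.

\subsection{What low-degree polynomials cannot find}

Many rounds of a simple algorithm may amount to a polynomial of high degree. We therefore give the polynomials the outcome of the earlier rounds for free. For a set $\cH$ of factors, let $\cI_\cH$ consist of the cell of every variable and of the pairs $(F_f,c_f)$, $f\in\cH$.

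\begin{theorem}[Low-degree bound]\label{thm:ld}
Consider \eqref{model} with any design, hot start, $n$ and $\lambda$, and with $m\ge6\ln p$. Fix a set $\cH$ of factors and a degree $D\ge1$, and put
\[
\delta=16\,d^2D^4\,\frac{\lambda^2}{n}\,\max\Big\{1,\ \max_{f\notin\cH}\psi(\cH,f)\Big\}.
\]
With probability at least $1-1/p$ over $\cI_\cH$,
\begin{equation}\label{blind}
\EE\big[(q(X)-x)^2\mid\cI_\cH\big]\ \ge\ (1-\delta)\Var(x\mid\cI_\cH)
\end{equation}
for every indicator $x$ of an event determined by the labels of two variables, and every polynomial $q$ of degree at most $D$, whose coefficients may depend on $\cI_\cH$ and on the design.
\end{theorem}

For instance, $x$ may indicate that two variables are in the same cluster, or that both carry a given factor. When $\delta$ is small, \eqref{blind} says that the data improve on the guess made from the cells alone by a negligible amount.

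\medskip
\noindent{\it Scheme of the Proof.} The inequality of \cite{SW} bounds the gain by a sum of squared cumulants, indexed by multigraphs on the variables. In each multigraph we choose a spanning forest and remove its leaves one at a time, in two independent copies of the labels. A leaf costs $\lambda^2\psi/n$ and an edge outside the forest costs $\lambda^2/n$. No other feature of the design enters. See Section \ref{app:ld}.

\subsection{The threshold of a factor}

\begin{theorem}[Threshold]\label{thm:main}
Let $n\ge p$ and let Assumption \ref{as} hold. For each factor define
\[
\lambda_f^2=n\min\{1,1/\psi^*(f)\}.
\]
\begin{enumerate}
\item[(a)] With probability at least $1-1/p$, the algorithm finds every factor $f$ such that
$\lambda^2\ge B_0\max\{\Delta,\ln p\}\,\lambda_f^2$.
\item[(b)] If $\lambda^2\le\delta\lambda_f^2/(16d^2D^4)$ for some $\delta\in(0,1)$, then \eqref{blind} holds with this $\delta$ for $\cH=\{g:\psi^*(g)>\psi^*(f)\}$, with probability at least $1-1/p$. Moreover, $N(\cC,f)\le\delta N(\cC)$ in every cell $\cC$ of $\cH$.
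\end{enumerate}
\end{theorem}

The last inequality shows that the revealed cells do not give away the support of $f$. When $\Delta$ and $D$ are polylogarithmic in $p$, parts (a) and (b) match up to a polylogarithmic factor.

\begin{proof}
Call $\cH$ \emph{$\tau$-closed} if $\psi(\cH,g)<\tau$ for all $g\notin\cH$. We claim that $\cH(\tau)=\{g:\psi^*(g)\ge\tau\}$ is the smallest $\tau$-closed set. By monotonicity of $\psi$, a sequence in \eqref{psistar} with bottleneck at least $\tau$ cannot have a first term outside a $\tau$-closed set. Hence every $\tau$-closed set contains $\cH(\tau)$. Conversely, concatenate such sequences for all members of $\cH(\tau)$ and delete repetitions. This lists $\cH(\tau)$ with bottleneck at least $\tau$. A factor $g\notin\cH(\tau)$ with $\psi(\cH(\tau),g)\ge\tau$ could be appended to the list, a contradiction.

(a) Let $\widehat\cH$ be the set of factors found and let $g\notin\widehat\cH$. By Theorem \ref{thm:alg}(ii), $g$ is visible in no cell of $\widehat\cH$. So it splits every cell in which it is carried, and there are at most $\Delta$ such cells. Since $\omega(N)\le2\sqrt{nN}$ for $N\le p\le n$, each of them contributes less than $4L^2n/\lambda^2$ to \eqref{psi}. Thus $\widehat\cH$ is $\tau$-closed for $\tau=4L^2\Delta n/\lambda^2$, and
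\begin{equation}\label{found}
\lambda^2\psi^*(f)\ge B_0\Delta n\quad\Longrightarrow\quad f\in\widehat\cH .
\end{equation}
This proves (a) if $\psi^*(f)\ge1$. Otherwise Theorem \ref{thm:alg}(iii) applies.

(b) We have $\cH=\cH(\tau)$ for all $\tau$ slightly larger than $\psi^*(f)$. Hence $\psi(\cH,g)\le\psi^*(f)$ for $g\notin\cH$, and Theorem \ref{thm:ld} gives \eqref{blind}. If $N(\cC,f)>0$, then $N(\cC,f)\ge m$, so
$N(\cC,f)/N(\cC)\le\psi^*(f)/m\le\delta n/(\lambda^2m)\le\delta$.
\end{proof}

\begin{remark}
Theorems \ref{thm:alg} and \ref{thm:ld} do not require $n\ge p$ or a small $\Delta$, but we do not claim that they match in general. For $p>n$, further barriers arise already for Gaussian mixtures with independent centers \cite{CV}.
\end{remark}

\subsection{The statistical limit}

\begin{proposition}\label{prop:it}
Consider \eqref{model} with $K\ge2$ and a hot start with $K'$ blocks. Let $H(w)$ be the entropy of $w$ and $\bar N=\sum_aw_a\sum_{f\in S_a}N(f)$. Any estimator of $z_1$, even one that is told the labels and loadings of all other variables, errs with probability at least
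\[
\frac1{\ln K}\left(H(w)-\ln(2K')-\min\Big\{\frac{d\lambda}2,\ \frac{\lambda^2(2\bar N+d^2)}{4n}\Big\}\right).
\]
\end{proposition}

The proof is in Section \ref{app:it}. Suppose that $H(w)\sim\ln K$, $\ln K\asymp\ln p$, $K'=O(1)$ and $\bar N=O(m)$. Then both conditions on $\lambda$ in Assumption \ref{as} are necessary, up to constants, for any method.

\section{Applications to two families of designs}\label{sec:app}

\subsection{Hierarchies of factors}

Let $K=K_0,K_1,\dots,K_d=1$ be integers, each dividing the previous one. Take a rooted tree of depth $d$ in which every node at depth $r$ has $K_r$ leaves below it. The leaves are the clusters, all of expected size $m=p/K$. Every node except the root is a factor, and a cluster carries the $d$ factors on its path from the root. There is no hot start. Put
\[
\gamma=\max_{1\le r\le d}K_{r-1}/K_r^2,
\]
and let $r_*$ attain the maximum.

\begin{corollary}\label{cor:tree}
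Let $n\ge p$ and let Assumption \ref{as} hold. Each of the following has probability at least $1-1/p$. If $\lambda^2\ge B_0\,n\min\{\gamma/m,\ln p\}$, the algorithm recovers the whole model. If $\lambda^2\le\delta n\min\{\gamma/m,1\}/(16d^2D^4)$, then \eqref{blind} holds for the set $\cH$ of factors of depth less than $r_*$, whose cells contain $K_{r_*-1}\ge\gamma$ clusters each.
\end{corollary}

\begin{proof}
Given its ancestors, a factor at depth $r$ has effective size $mK_r^2/K_{r-1}\ge m/\gamma$. So $\psi^*\ge m/\gamma$ for all factors. As $\Delta=1$, the first claim follows from \eqref{found} and Theorem \ref{thm:alg}(iii). Given $\cH$, a factor at depth $r\ge r_*$ has effective size $mK_r^2/K_{r_*-1}\le m/\gamma$, and Theorem \ref{thm:ld} applies.
\end{proof}

Independent subspaces correspond to $K_1=\dots=K_d=1$. Then $\gamma=K$, and we obtain the barrier \eqref{old}. If instead $K_r=\gamma^{2^{d-r}-1}$ for an integer $\gamma$, then
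\[
\gamma=K^{1/(2^d-1)} ,
\]
which is $K^{1/7}$ for $d=3$. The two designs have the same number, sizes and dimensions of clusters. In the second one, neighbouring clusters share all their factors but one, and it is the easier design.

\subsection{A common pool of factors}

Call a factor \emph{rare} if $N(f)\le m\ln p$. Call a cluster a \emph{source} in either of two cases:
\begin{itemize}
\item it is a block of the hot start;
\item $n\ge p$, there is no hot start, and it is the only cluster carrying both $f$ and $g$, for some factors with $N(f),N(g)\ge\sqrt{mp}$.
\end{itemize}

\begin{corollary}\label{cor:perc}
Under Assumption \ref{as}, with probability at least $1-1/p$, the algorithm returns exactly, with all its factors, every cluster linked to a source by a chain of clusters in which consecutive ones share a rare factor.
\end{corollary}

\begin{proof}
A source is a returned cell. In the second case this is because $\lambda\sqrt{mp}\ge2L\sqrt{np}\ge L\omega(p)$, so $f$ and $g$ are found in the first round.

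Suppose that a returned cell $\cC$ is a single cluster or has $N(\cC)\le m\ln p$. Assumption \ref{as} gives $\lambda m\ge L\omega(m\ln p)$, so every factor carried in $\cC$ is visible there and has been found. Since the sets $S_a$ are distinct, $\cC$ is a single cluster. A cluster carrying a rare factor that has been found lies in such a cell. The claim follows by induction along the chain.
\end{proof}

We now take the random design of Algorithm 1 in \cite{varclust}. The pool has $\lceil Kd/2\rceil$ factors. Each of $K$ independent draws picks a dimension uniformly in $\{1,\dots,d\}$ and then a uniform subset of the pool of that size. Each draw has weight $1/K$, draws with the same subset are merged into one cluster, unused factors are discarded, and $m=p/K$. Join two clusters if they share a factor, and let $\cG$ be the connected component of the first draw.

\begin{corollary}\label{cor:pool}
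Let $d$ be fixed, let $K\to\infty$, and let Assumption \ref{as} hold. The following statements have probability tending to one.
\begin{enumerate}
\item[(a)] If the hot start consists of the first cluster and its complement, the algorithm recovers every cluster of $\cG$ exactly, with its dimension.
\item[(b)] With this hot start, \eqref{blind} holds for the set $\cH$ of factors of $\cG$, with
\[
\delta=O\Big(D^4\,\frac{\lambda^2}n\max\Big\{1,\frac{m\ln^2K}{K}\Big\}\Big).
\]
With no hot start it holds for $\cH=\emptyset$, with the same $\delta$.
\item[(c)] Let $n\ge p$. Add two new factors, each to $\lceil\sqrt K\rceil$ clusters, so that only the first cluster receives both, and take Assumption \ref{as} with $d+2$ in place of $d$. Then every cluster of $\cG$ is recovered with no hot start.
\end{enumerate}
\end{corollary}

\begin{proof}
A draw contains a given factor with probability at most $2/K$. So the probability that some factor occurs in more than $\ln K$ draws is at most $Kd\,(2e/\ln K)^{\ln K}\to0$. On the complementary event all the factors of the pool are rare.

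A draw is disjoint from all other draws with probability at least some $c=c(d)>0$. Changing one draw changes the number of such isolated draws by at most $d+1$. By the bounded differences inequality there are at least $cK/2$ of them with probability tending to one. In particular there are enough clusters for the construction in (c), and (a) and (c) follow from Corollary \ref{cor:perc}.

In (b), the clusters that carry factors outside $\cH$ form one cell, of expected size at least $cp/3$. Hence $\psi(\cH,f)\le3(m\ln K)^2/(cp)$ for $f\notin\cH$, and Theorem \ref{thm:ld} applies.
\end{proof}

\begin{remark}
In the pool design $\bar N=O_\PE(m)$ and $H(w)\sim\ln K$. If $K$ is at least a power of $p$, Proposition \ref{prop:it} shows that (a) holds at the statistically optimal strength, up to a constant. For $n\ge p$, the range of $\lambda^2$ in which (a) holds and $\delta\to0$ in (b) has multiplicative width $\min\{m,K\}$, up to logarithms and the factor $D^4$. In this range connectivity alone decides which clusters are accessible.
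\end{remark}

\begin{remark}
The size of $\cG$ is given by the classical theory of random hypergraphs \cite{SPS,BJR}. The branching number is $2(d^2-1)/(3d)$, so there is a giant component exactly when $d\ge3$. For $d=3$, the value used in most simulations of \cite{varclust}, it holds about $73.5\%$ of the variables, and it contains the first cluster with about that probability. Those simulations use $K=5$ to compare the two kinds of design, and find shared factors harder. This does not conflict with our results, since the gain described here needs a large $K$.
\end{remark}

\section{Appendix. Proofs}

We write $\ell=\ln p$, and $\lesssim$ hides absolute constants. Fix
\[
\varepsilon=9\cdot10^{-5}/d,\qquad \eta=\tfrac14(\varepsilon/1.8)^d .
\]
The constant $L$ is chosen in Lemma \ref{lem:cand}, and $B_0$ is chosen last. A \emph{half-cluster} is the set of even, or of odd, indices of one cluster. The loadings in the cluster $a$ take values in $D_a=([-1,-0.1]\cup[0.1,1])^{S_a}$, which we cut into \emph{boxes} of side $\varepsilon$. Each box has probability at least $4\eta$. We decompose
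\begin{equation}\label{dec}
A=\lambda C^\top C+Z+W,\qquad W=E^\top E-nI_p,
\end{equation}
where $Z=(M^\top M-\lambda C^\top C)+M^\top E+E^\top M$.

\subsection{Concentration}\label{app:conc}

Let $G$ be an $n\times k$ standard Gaussian matrix, $Q$ a fixed matrix and $u>0$. By \cite[Theorem II.13]{DS} and Gaussian concentration, each of the inequalities
\begin{equation}\label{gauss}
\begin{gathered}
\|G\|\le\sqrt n+\sqrt k+u,\qquad \|G^\top G-nI\|\le2\sqrt n(\sqrt k+u)+(\sqrt k+u)^2,\\
\|QG\|_F\le\sqrt k\,\|Q\|_F+u\|Q\|
\end{gathered}
\end{equation}
fails with probability at most $2e^{-u^2/2}$.

\begin{proposition}\label{prop:event}
Under Assumption \ref{as}, the following hold with probability at least $1-1/(2p)$.
\begin{enumerate}
\item[(E1)] All entries of $M^\top M-\lambda C^\top C$ and of $M^\top E$ are at most $\varepsilon\lambda$ in absolute value.
\item[(E2)] For every half-cluster $H$ of every cluster $a$ we have $0.4N_a\le|H|\le0.6N_a$. Each box of $D_a$ contains the loadings of at least $\eta N_a$ variables of $H$. For all $f\in S_a$ and all $g$,
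\[
\Big|\sum_{j\in H}C_{gj}\sgn(C_{fj})-\mu|H|\mathbf 1\{f=g\}\Big|\le\varepsilon|H| .
\]
\item[(E3)] $\|W_{UV}\|\lesssim\sqrt{|V|\ell\,(n+|U|\ell)}$ for all sets of indices with $1\le|U|\le|V|$.
\item[(E4)] $\|Ws_f\|_\infty\le\varepsilon\lambda|s_f|$ for all $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $K\le p$ and $R\le dp$, so the union bounds in (E1), (E2) and (E4) are over $O_d(p^2)$ events.

By Bernstein's inequality the entries of $F^\top F-I$ are $\lesssim\sqrt{\ell/n}$. The columns of $C$ have at most $d$ non-zero entries, all bounded by one. This gives the first part of (E1), and $\|M_i\|^2\le2d\lambda$. Given $M$, the entries of $M^\top E$ are Gaussian, hence $\lesssim\sqrt{d\lambda\ell}$, which gives the second part.

The expected counts in (E2) are at least a large multiple of $\ell$, so (E2) follows from the Chernoff and Hoeffding bounds. It implies $|s_f|\ge0.8m$.

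Given $C$, the entry $(Ws_f)_j$ is a sum of $n$ independent centered variables with sub-exponential norm $\lesssim|s_f|^{1/2}$. By Bernstein's inequality it is $\lesssim(\sqrt{n\ell}+\ell)|s_f|^{1/2}$ in absolute value, and Assumption \ref{as} gives (E4).

For (E3), apply \eqref{gauss} with $u^2=20k\ell$ to each of the at most $p^k$ sets $U$ of size $k$, for every $k$. We get $\|W_{UU}\|\lesssim\sqrt{nk\ell}+k\ell$ and $\|E_U\|^2\lesssim n+k\ell$. If $|V|\ell\le n$, use the first bound for $U\cup V$. Otherwise use the second one and $\|W_{UV}\|\le\|E_U\|\|E_V\|+n$.
\end{proof}

\subsection{The membership step}\label{app:mem}

In this subsection we assume (E1)--(E4), and all arguments are deterministic. For a non-zero pattern put $\beta(s)=Cs/(\mu|s|)\in\mathbb R^R$, so that $\|\beta(s)\|_\infty\le2$. By \eqref{dec} and (E1),
\begin{equation}\label{bs}
b(s)=C^\top\beta(s)+\frac{Zs+Ws}{\lambda\mu|s|},\qquad\|Zs\|_\infty\le3\varepsilon\lambda|s| .
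\end{equation}

\begin{lemma}\label{lem:exc}
For every pattern with $|s|\ge m/4$, the inequality $|b_j(s)-\langle C_j,\beta(s)\rangle|\le8\varepsilon$ fails for fewer than $\eta m$ indices $j$. We call these indices exceptional.
\end{lemma}

\begin{proof}
By \eqref{bs}, an exceptional index has $|(Ws)_j|>\varepsilon\lambda|s|$. Suppose that $U$ is a set of $t=\lceil\eta m\rceil\le|s|$ such indices, and let $V$ be the support of $s$. By (E3),
\[
\sqrt t\,\varepsilon\lambda|s|\le\|W_{UV}\|\,|s|^{1/2}\lesssim|s|\sqrt{\ell(n+t\ell)} .
\]
Thus $\varepsilon^2\lambda^2t\lesssim n\ell+t\ell^2$. For large $B_0$ this contradicts $\lambda^2t\ge\eta B_0n\ell$ and $\lambda\ge B_0\ell$.
\end{proof}

\begin{lemma}\label{lem:basin}
Let $f$ be a factor.
\begin{enumerate}
\item[(a)] The pattern $s_f$ is certified, and $s_f\ne\pm s_g$ for $g\ne f$.
\item[(b)] If $s$ differs from $s_f$ in $t$ coordinates, $1\le t\le\varepsilon|s_f|$, then $T(b(s))$ differs from $s_f$ in fewer than $t$ coordinates.
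\item[(c)] Let $U$ be a non-empty union of half-clusters of clusters carrying $f$. If $s$ differs from $s_f\mathbf 1_U$ in at most $\varepsilon|U|$ coordinates, then $p+1$ iterations of $T\circ b$ lead from $s$ to $s_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ and $U$ be as in (c). By (E2), $(Cs)_g$ is within $3\varepsilon|U|$ of $\mu|U|\mathbf 1\{g=f\}$. Also $|s|$ is within $\varepsilon|U|$ of $|U|$. Therefore
\begin{equation}\label{star}
|\beta_g(s)-\mathbf 1\{g=f\}|\le7\varepsilon\ \text{ for all }g,\qquad\|C^\top\beta(s)-c_f\|_\infty\le7d\varepsilon .
\end{equation}
Take first for $U$ the support of $s_f$. Then \eqref{bs}, \eqref{star} and (E4) give
\begin{equation}\label{near}
\Big\|b(s)-c_f-\frac{W(s-s_f)}{\lambda\mu|s|}\Big\|_\infty\le7d\varepsilon+8\varepsilon\le0.01 .
\end{equation}
For $s=s_f$, \eqref{star} and \eqref{near} prove (a), because the non-zero loadings are at least $0.1$ in absolute value.

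In (b), by \eqref{near}, a wrong coordinate $j$ of $T(b(s))$ satisfies
$|(W(s-s_f))_j|\ge0.04\lambda\mu|s|\ge0.02\lambda|s_f|$.
The vector $s-s_f$ has $t$ non-zero entries and norm at most $2\sqrt t$. If there were $t$ wrong coordinates, (E3) would give
\[
\lambda|s_f|\lesssim\sqrt{t\ell(n+t\ell)}\le\sqrt{n|s_f|\ell}+|s_f|\ell .
\]
Since $|s_f|\ge0.8m$, this contradicts Assumption \ref{as}.

In (c) we have $|s|\ge(1-\varepsilon)0.4m\ge m/4$. By Lemma \ref{lem:exc} and \eqref{star}, $T(b(s))$ differs from $s_f$ in fewer than $\eta m\le\varepsilon|s_f|$ coordinates. By (b), at most $p$ further iterations reach $s_f$, which is a fixed point by (a).
\end{proof}

\begin{lemma}\label{lem:sound}
Every certified pattern equals $\pm s_f$ for some $f$.
\end{lemma}

\begin{proof}
Let $s$ be certified and $\beta=\beta(s)$. For a cluster $a$ consider the linear form $\Lambda_a(c)=\sum_{f\in S_a}\beta_fc(f)$ on $D_a$, and put $h_a=\sum_{f\in S_a}|\beta_f|=\max|\Lambda_a|$.

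By (E2) and Lemma \ref{lem:exc}, each box of $D_a$ contains the loadings of a non-exceptional variable $j$ of the cluster. On this box $\Lambda_a$ is within $8\varepsilon+2d\varepsilon\le0.001$ of $b_j(s)$. By \eqref{cert},
\begin{equation}\label{gap}
|\Lambda_a(c)|\notin(0.011,\,0.089)\qquad\text{for all }c\in D_a .
\end{equation}
So either $h_a\le0.011$, or $h_a\ge0.089$. In the second case we call $a$ \emph{active}.

\emph{An active cluster has a dominant factor.} On each of the $2^{|S_a|}$ cubes that make up $D_a$, the values of $\Lambda_a$ fill an interval of length $0.9h_a>0.022$. By \eqref{gap}, $|\Lambda_a|\ge0.089$ on all of $D_a$. Let $f(a)\in S_a$ maximize $|\beta_f|$, and write $\alpha=|\beta_{f(a)}|$.

Choosing signs one at a time, we can make $|\sum_{f\in S_a}\pm\beta_f|\le\alpha$. On the cube with these signs, the interval of values has its center within $0.55\alpha$ of zero and has half-length $0.45h_a$. It does not contain zero, so $h_a-\alpha<2\alpha/9$.

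Now take the cube on which the term $f(a)$ is positive and all other terms are non-positive. There the interval is $[0.1\alpha-(h_a-\alpha),\ \alpha-0.1(h_a-\alpha)]$. Its right end is positive, so its left end is at least $0.089$. Consequently
\begin{equation}\label{dom}
|\beta_{f(a)}|\ge0.89,\qquad\sgn\Lambda_a(c)=\sgn\big(\beta_{f(a)}\,c(f(a))\big)\ \text{ on }D_a .
\end{equation}

\emph{The dominant factor is the same in all active clusters.} Let $s^\circ$ equal $\sgn(\beta_{f(a)})\,s_{f(a)}$ on each active cluster $a$, and zero elsewhere. By \eqref{cert} and \eqref{dom}, $s$ and $s^\circ$ agree at all non-exceptional indices. They thus differ in fewer than $\eta m\le2\eta|s|$ coordinates. In particular an active cluster exists, and $|s^\circ|\le1.01|s|$.

Let $n_f$ be the number of variables in active clusters with $f(a)=f$. By (E2),
\[
|\beta_f|\le\frac{\mu n_f+\varepsilon|s^\circ|+2\eta m}{\mu|s|}\le\frac{n_f}{|s|}+0.01 .
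\]
By \eqref{dom}, each dominant factor has $n_f\ge0.88|s|$. As $\sum_fn_f=|s^\circ|$, there is only one dominant factor $f$.

All active clusters carry $f$, and all clusters carrying $f$ are active because $|\beta_f|\ge0.89$. Hence $s^\circ=\pm s_f$, and after a change of sign $s$ differs from $s_f$ in fewer than $\eta m\le\varepsilon|s_f|$ coordinates. A certified pattern is a fixed point of $T\circ b$, so Lemma \ref{lem:basin}(b) gives $s=s_f$.
\end{proof}

\subsection{The PCA step}\label{app:pca}

Let $\cC$ be any non-empty set of clusters. Define $N,J,I,P$ from its variables as in Section \ref{sec:method}, and write $\omega=\omega(N)$. Let $I_f$ be the set of $i\in I$ with $f\in S_{z_i}$. We have
\begin{equation}\label{Q}
PX_J^\top=M_J^\top+Q,\qquad\text{where}\quad Q=PE_J^\top-(\mathrm{Id}-P)M_J^\top .
\end{equation}

\begin{proposition}\label{prop:pca}
Outside an event of probability at most $1/(2p)$, (E1) and (E2) imply that, for all $\cC$ and $f$,
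\[
\sum_{i\in I_f}\|QX_i\|^2\lesssim d\lambda\,\omega\,N(\cC,f)+\omega^2 .
\]
\end{proposition}

\begin{proof}
Condition on $F$, $C$ and the labels, and assume (E2). If $\cC$ has $k$ clusters, then $N\ge0.8km\ge dk$. Let $\Gamma$ be the projection of $\mathbb R^n$ on the span of the at most $dk$ columns of $F$ carried in $\cC$. The matrix $Q$ is independent of $E_I$. By \eqref{gauss} with $u=\sqrt N$, the bounds
\begin{equation}\label{three}
\|W_{JJ}\|\le4\omega,\qquad\|\Gamma E_J\|^2\le9N,\qquad\|QE_{I_f}\|_F^2\le2|I_f|\|Q\|_F^2+2N\|Q\|^2
\end{equation}
hold for all $f$, except with probability $(4+2dk)e^{-N/2}$. There are at most $p^k$ sets of $k$ clusters, and $m\ge B_0\ell$. So \eqref{three} holds for all $\cC$ with probability at least $1-1/(2p)$.

For a unit vector $v$ we have $2|\langle M_Jv,E_Jv\rangle|=2|\langle M_Jv,\Gamma E_Jv\rangle|\le\frac12\|M_Jv\|^2+18N$. Therefore
\[
\tfrac12M_J^\top M_J-22\,\omega\,\mathrm{Id}\ \preceq\ A_{JJ}\ \preceq\ \tfrac32M_J^\top M_J+22\,\omega\,\mathrm{Id} .
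\]
Use the left inequality on the range of $\mathrm{Id}-P$, and take the trace of the right one on the range of $P$. Since $\|M_j\|^2\le2d\lambda$ by (E1), we obtain
\[
\|M_J(\mathrm{Id}-P)\|^2\le94\,\omega,\qquad\rank P\le\frac{\|M_J\|_F^2}{2\omega}\le\frac{d\lambda N}\omega .
\]
Moreover $\|E_J\|^2\le n+4\omega\lesssim n+N$ and $N(n+N)\le\omega^2$. It follows that
\[
N\|Q\|^2\lesssim\omega^2,\qquad\|Q\|_F^2\le\rank P\cdot\|E_J\|^2+\|M_J\|_F^2\lesssim d\lambda\omega .
\]
For $i\in I$ we have $M_i=\Gamma M_i$, so $\|QM_i\|^2\le(9N+94\omega)\,2d\lambda\lesssim d\lambda\omega$. The claim follows from $X_i=M_i+E_i$, \eqref{three} and $|I_f|\le N(\cC,f)$.
\end{proof}

Call two odd indices $i,i'$ of a cluster $a$ \emph{twins} for $f\in S_a$ if the loadings of $i$ are in the box $[1-\varepsilon,1]^{S_a}$, and those of $i'$ are in its reflection in the coordinate $f$. Twins satisfy
\begin{equation}\label{twins}
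\big\|\tfrac12C^\top(C_i-C_{i'})-c_f\big\|_\infty\le d\varepsilon .
\end{equation}

\begin{lemma}\label{lem:cand}
On the events of Propositions \ref{prop:event} and \ref{prop:pca}, if $f$ is visible in $\cC$, then processing one of the candidates of $\cC$ gives $s_f$.
\end{lemma}

\begin{proof}
Let $\nu=N(\cC,f)$. By \eqref{visible} and (E2), $\omega\le1.2\lambda\nu/L$. Hence $\sum_{i\in I_f}\|QX_i\|^2\lesssim(d/L)\lambda^2\nu^2$. Call $i\in I_f$ bad if $\|QX_i\|^2>6\cdot10^{-4}\varepsilon\lambda^2\nu$. We fix $L=L(d)$ so large that fewer than $\eta\nu$ indices are bad.

Suppose that in every cluster of $\cC$ carrying $f$, one of the two twin boxes held only bad indices. By (E2) there would be at least $\eta\nu$ bad indices. So there are twins $i,i'\in I$ for $f$, neither of which is bad. By \eqref{Q}, their candidate is
\[
v=\frac{M_J^\top(X_i-X_{i'})}{2\lambda}+\frac{Q(X_i-X_{i'})}{2\lambda} .
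\]
By (E1) and \eqref{twins}, the first term is within $(d+2)\varepsilon\le0.01$ of $c_f$ at each index of $J$. The second term has squared norm at most $6\cdot10^{-4}\varepsilon\nu$, so at most $0.4\varepsilon\nu$ of its entries reach $0.04$ in absolute value.

Let $U$ be the set of $j\in J$ with $f\in S_{z_j}$. Then $|U|\ge0.4\nu$, and $T(v)$ differs from $s_f\mathbf 1_U$ in at most $\varepsilon|U|$ coordinates. Lemma \ref{lem:basin} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We work on the events of Propositions \ref{prop:event} and \ref{prop:pca}. Part (i) follows from Lemma \ref{lem:basin}(a) and Lemma \ref{lem:sound}. By (i), the current cells are always the cells of the set of factors found so far. They are unions of clusters, so Lemma \ref{lem:cand} applies to them, which proves (ii).

If $\lambda^2\ge B_0n\ell$, then (E3) with $|U|=|V|=1$ bounds all entries of $W$ by $\varepsilon\lambda$. By (E2) every factor $f$ has twins $i,i'$. By \eqref{dec} and \eqref{twins}, the vector $(A_i-A_{i'})/(2\lambda)$ is uniformly within $(d+4)\varepsilon$ of $c_f$. Its image under $T$ is $s_f$, which proves (iii).
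\end{proof}

\subsection{Proof of Theorem \ref{thm:ld}}\label{app:ld}

By the Chernoff bound, with probability at least $1-Ke^{-m/3}\ge1-1/p$, every cell $\cC$ of $\cH$ contains at most $2N(\cC)$ variables. We fix such a value of $\cI_\cH$, and all expectations below are conditional on it.

Within a cell, the law of the revealed loadings does not depend on the label. So the pairs $(z_u,(C_{fu})_{f\notin\cH})$ are independent across the variables $u$, and $z_u$ has the law $w$ conditioned on the cell $\cC$ of $u$. Put $\pi_u(f)=\PE(f\in S_{z_u})=N(\cC,f)/N(\cC)$ and $\zeta=\delta/(8d^2D^4)$. Then
\begin{equation}\label{zeta}
\frac{\lambda^2}n\le\zeta,\qquad\frac{\lambda^2}n\sum_{u=1}^p\pi_u(f)^2\le\frac{2\lambda^2}n\psi(\cH,f)\le\zeta\quad\text{for }f\notin\cH .
\end{equation}
We may assume that $\delta\le1$ and that $x$ is a function of $(z_1,z_2)$. Replacing $x$ by $1-x$ if needed, we may assume $\EE x\le1/2$, so that $(\EE x)^2\le\Var x$.

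\paragraph{Reduction to multigraphs.} Subtracting the revealed factors turns $q$ into a polynomial of degree at most $D$ in $M'+E$, where $M'=\sqrt\lambda\sum_{f\notin\cH}F_fc_f^\top$. For a signal observed in independent standard Gaussian noise, \cite[Fact 1.1 and Theorem 2.2]{SW} states that every such polynomial satisfies
\begin{equation}\label{SW}
\EE(q-x)^2\ge\Var x-\Sigma,\qquad\Sigma=\sum_{r=1}^D\frac1{r!}\sum_{e_1,\dots,e_r}\Cum(x,M'_{e_1},\dots,M'_{e_r})^2 .
\end{equation}
Here $e_1,\dots,e_r$ run over the positions of the matrix and $\Cum$ is the joint cumulant. The result is stated there for $x$ a function of the signal. Replacing $x$ by $\EE[x\mid M']$ changes neither the cumulants nor $\EE[xq]$, so it applies to our $x$.

Given the labels and loadings, $x$ is constant and the rows of $M'$ are i.i.d.\ centered Gaussian vectors with covariance
\[
\Omega_{uv}=\frac\lambda n\sum_{f\notin\cH}C_{fu}C_{fv},\qquad|\Omega_{uv}|\le\frac\lambda n\,\big|(S_{z_u}\cap S_{z_v})\setminus\cH\big|\le\frac{d\lambda}n .
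\]
We apply the law of total cumulance \cite{Brillinger}. The cumulant in \eqref{SW} vanishes for odd $r$. For $r=2t$ it is a sum over the pairings of $e_1,\dots,e_{2t}$ in which paired positions lie in the same row. Each term is the cumulant of $x$ and of the $t$ corresponding entries of $\Omega$. A given pairing allows $n^t$ choices of rows. The triangle inequality for the Euclidean norm and $((2t-1)!!)^2\le(2t)!$ give
\begin{equation}\label{graphs}
\Sigma\le\sum_{1\le t\le D/2}n^t\sum_{u_1,v_1,\dots,u_t,v_t}\Cum(x,\Omega_{u_1v_1},\dots,\Omega_{u_tv_t})^2 .
\end{equation}
Regard the pairs $u_kv_k$ as the edges of a multigraph on the variables, with loops allowed. If one of its components contains neither $1$ nor $2$, the arguments of the cumulant fall into two independent families and the cumulant is zero. We call the other sequences \emph{admissible}.

\paragraph{From cumulants to moments.} Write $\xi_0=x$ and $\xi_k=|\Omega_{u_kv_k}|$. The moment formula for cumulants gives
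\begin{equation}\label{mom}
|\Cum(x,\Omega_{u_1v_1},\dots,\Omega_{u_tv_t})|\le\sum_\rho(|\rho|-1)!\;\Phi_\rho,\qquad\Phi_\rho=\prod_{B\in\rho}\EE\prod_{k\in B}\xi_k ,
\end{equation}
where $\rho$ runs over the partitions of $\{0,\dots,t\}$. Numbering the blocks that do not contain $0$ shows that $\sum_\rho(|\rho|-1)!\le(t+1)^t$.

The \emph{shape} of a sequence $(u_1,v_1,\dots,u_t,v_t)$ records which of its terms coincide, and which are equal to $1$ or $2$. There are at most $(2t+2)^{2t}$ shapes. We claim that, for each $\rho$ and each admissible shape,
\begin{equation}\label{claim}
n^t\sum_{\text{sequences of this shape}}\Phi_\rho^2\ \le\ (\EE x)^2(d^2\zeta)^t .
\end{equation}

\paragraph{Removing leaves.} Take two independent copies of all labels and loadings for each block of $\rho$. Then $\Phi_\rho^2$ is a single expectation, in which each $\xi_k$ appears twice, once in each copy of its block.

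Let $k_0$ be the number of vertices other than $1$ and $2$. Since the shape is admissible, the multigraph has a spanning forest rooted in $\{1,2\}$ with $k_0$ edges. We bound both occurrences of each other edge by $d\lambda/n$. With one factor $n$ from $n^t$, such an edge contributes at most $d^2\lambda^2/n\le d^2\zeta$. For the edges of the forest we use the first bound on $|\Omega_{uv}|$ above.

Consider a leaf $u\notin\{1,2\}$ of the forest, and fix the positions and labels of all other vertices. The copies of $z_u$ now appear only in the two occurrences of the edge from $u$ to its parent. Let $S$ and $S'$ be the sets of factors outside $\cH$ that the parent carries in these two copies. Integrate over the copies of $z_u$ and sum over the position $u$. With one factor $n$, the result is at most
\[
n\Big(\frac\lambda n\Big)^2\sum_{f\in S}\sum_{g\in S'}\sum_{u=1}^p\pi_u(f)\pi_u(g)\le d^2\zeta ,
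\]
by the Cauchy--Schwarz inequality and \eqref{zeta}. This bound does not depend on what was fixed. We can therefore delete the leaf and repeat the argument. After $k_0$ steps only the two independent copies of $x$ remain, and \eqref{claim} follows.

\paragraph{Conclusion.} We combine \eqref{graphs}, \eqref{mom} and \eqref{claim}, using the triangle inequality in the sum over $\rho$. Since $t+1\le D$,
\[
\Sigma\le(\EE x)^2\sum_{1\le t\le D/2}\big(4(t+1)^4d^2\zeta\big)^t\le(\EE x)^2\sum_{t\ge1}(\delta/2)^t\le\delta\Var x .
\]
With \eqref{SW}, this proves \eqref{blind}. \qed

\subsection{Proof of Proposition \ref{prop:it}}\label{app:it}

Condition on the data, labels and loadings $C'$ of the variables $2,\dots,p$, which are independent of $(z_1,C_1)$. The rows of $F$ are then independent Gaussian vectors with covariance $V=(n\,\mathrm{Id}+\lambda C'C'^\top)^{-1}$. Let $\widehat F$ be the conditional mean of $F$. Given also $C_1=c$, the law of $X_1$ is $N(\sqrt\lambda\widehat Fc,(1+v)I_n)$, where $v=\lambda c^\top Vc\le d\lambda/n$.

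The conditional mutual information between $z_1$ and $X_1$ is at most the mean Kullback--Leibler divergence of this law from $N(0,I_n)$, which is
\begin{equation}\label{KL}
\EE\Big[\frac\lambda2\,c^\top(\mathrm{Id}-nV)c+\frac n2\big(v-\ln(1+v)\big)\Big].
\end{equation}
Dropping the logarithm bounds \eqref{KL} by $\lambda\EE\|c\|^2/2\le d\lambda/2$. On the other hand, we have $\mathrm{Id}-nV\preceq(\lambda/n)C'C'^\top$ and $v-\ln(1+v)\le v^2/2$. The matrix $\EE\,C'C'^\top$ is diagonal, with entries at most $N(f)$. Hence \eqref{KL} is also at most $\lambda^2\bar N/(2n)+d^2\lambda^2/(4n)$. The block of the first variable adds at most $\ln K'$ to the information, and Fano's inequality completes the proof. \qed

\end{document}
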